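# A sharp threshold for multiplicative estimation of quantum Rényi entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gur, Hsieh and Subramanian showed that the von Neumann entropy of an $n$-dimensional state can be estimated within a factor $\gamma>1$ using sublinearly many queries. They left open the complexity of the same task for Rényi entropies. We study it for fixed order $\alpha$ and fixed $\gamma$. Our main results are:

- For every $\alpha\in(1,\infty]$, the query complexity is $n^{e(\alpha,\gamma)}$ up to polylogarithmic factors, with an explicit exponent.
- Unless $\alpha=2$, this exponent is discontinuous in $\gamma$. For the min-entropy, the factor $\sqrt2$ is achievable with $\widetilde O(n^{2/3})$ queries, while every smaller constant factor requires $\Omega(n^{3/4})$.
- For $0<\alpha<1$, every constant factor requires $\Omega(n^{1/2+1/(2\alpha)})$ queries.

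The input is promised to have entropy above a sufficiently large constant. We use the purified query model, with a purifying register of unrestricted dimension.

## 1 Introduction

The Rényi entropies $S_\alpha(\rho)=\frac1{1-\alpha}\log\operatorname{Tr}\rho^\alpha$ are standard measures of mixedness and entanglement. They tend to the von Neumann entropy as $\alpha\to1$ and to the min-entropy $S_\infty(\rho)=-\log\|\rho\|$ as $\alpha\to\infty$. Additive estimates of these quantities are expensive, so it is natural to ask what is saved by settling for a constant factor.

Batu, Dasgupta, Kumar and Rubinfeld [BDKR02] showed that roughly $n^{1/\gamma^2}$ samples determine the Shannon entropy within a factor $\gamma$. Gur, Hsieh and Subramanian [GHS21] gave quantum algorithms using roughly $n^{1/(2\gamma^2)}$ queries for distributions and $n^{1/2+1/(2\gamma^2)}$ queries for mixed states. In each case the exponent falls smoothly as $\gamma$ grows. Their conclusion proposes finding tight bounds for other entropies. We take up this question for mixed states:

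*How far does sublinear multiplicative estimation extend across the Rényi entropies?*

### 1.1 Main results

For $\alpha\in(1,\infty]$ put
$$s=1-\frac1\alpha,\qquad \gamma_\alpha=\max\Big\{2s,\frac1{2s}\Big\}^{1/2},$$
and define
$$e(\alpha,\gamma)=\begin{cases}
\dfrac{2\max\{1,2s\}}{3\gamma^2} & \text{if }\gamma\ge\gamma_\alpha,\\[3mm]
\dfrac12+\dfrac1{2\gamma^2}-\dfrac{1-\gamma^{-2}}{2|\alpha-2|} & \text{if }\gamma<\gamma_\alpha\text{ and }\alpha\le3,\\[3mm]
\dfrac{3s}{2\gamma^2} & \text{if }\gamma<\gamma_\alpha\text{ and }\alpha\ge3.
\end{cases}$$
Since $\gamma_2=1$, only the first line applies to $\alpha=2$. A *$\gamma$-estimate* of $x$ is a number in $[x/\gamma,\gamma x]$. All three theorems refer to the input model of Section 2.1.

#### 1.1.1 Estimating Rényi entropy

**Theorem 1.** Fix $\alpha\in(1,\infty]$ and $\gamma>1$. There are a constant $h_0$ and an algorithm making $\widetilde O(n^{e(\alpha,\gamma)})$ purified queries to $\rho\in\mathbb C^{n\times n}$ which outputs a $\gamma$-estimate of $S_\alpha(\rho)$ with probability at least $2/3$, provided $S_\alpha(\rho)\ge h_0$.

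#### 1.1.2 Lower bounds

Our main contribution is that this exponent is optimal everywhere.

**Theorem 2.** Fix $\alpha\in(1,\infty]$ and $\gamma>1$. Producing a $\gamma$-estimate of $S_\alpha(\rho)$ with probability $2/3$ requires $\Omega(n^{e(\alpha,\gamma)})$ purified queries. This holds even under the promise $S_\alpha(\rho)\ge\gamma^{-2}\log n-C$, for a suitable constant $C$.

Below order one there is no sublinear algorithm under a constant entropy promise.

**Theorem 3.** Fix $0<\alpha<1$, $\gamma>1$ and $h>0$. Producing a $\gamma$-estimate of $S_\alpha(\rho)$ with probability $2/3$, under the promise $S_\alpha(\rho)\ge h$, requires $\Omega(n^{1/2+1/(2\alpha)})$ purified queries.

#### 1.1.3 The threshold

For every $\alpha>1$ other than $2$, the exponent drops by the factor $8/9$ when $\gamma$ reaches $\gamma_\alpha$. For all $\alpha>2$ it drops from $3/4$ to $2/3$. The drop takes place within a window of width $O(1/\log n)$ in $\gamma$ (Section 4.3).

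The purity $\operatorname{Tr}\rho^2$ determines $S_\alpha$ within a factor $\gamma_\alpha$, and it can be tested at scale $1/d$ with about $d^{2/3}$ queries. Any better factor forces the algorithm to separate states of nearly equal purity. We show that this can cost $d^{3/4}$ queries or more.

### 1.2 Related work

The table lists the closest bounds on purified queries. Additive errors are small constants.

| Source | Estimate | Order | Queries |
|---|---|---|---|
| [GHS21] | factor $\gamma$ | $1$ | $\widetilde O(n^{1/2+(1+\eta)/(2\gamma^2)})$ for any $\eta>0$; $\Omega(n^{1/(3\gamma^2)})$ |
| [WZL24, Wan26] | additive | $\alpha<1$ | $\widetilde\Theta(n^{1/2+1/(2\alpha)})$ |
| [HLZ+26, Wan26] | additive | non-integer $1<\alpha<3$ | $\widetilde\Theta(n)$ |
| [HLZ+26, Wan26] | additive | non-integer $\alpha>3$ | $\widetilde O(n^{3s/2})$; $\widetilde\Omega(n)$ |
| This work | factor $\gamma$ | $1<\alpha\le\infty$ | $\widetilde\Theta(n^{e(\alpha,\gamma)})$ |
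| This work | factor $\gamma$ | $\alpha<1$ | $\Omega(n^{1/2+1/(2\alpha)})$ |

The multiplicative complexity is therefore not, in general, the additive complexity with $n^{1/\gamma^2}$ in place of $n$. For non-integer $1<\alpha<3$ it is polynomially smaller than that for every $\gamma>1$. Subramanian and Hsieh [SH21] gave multiplicative Rényi estimators in a restricted computational model, without tight bounds.

Theorem 2 conflicts with one published claim. Corollary 2 of [WZL24] states an $\widetilde O(n)$ additive upper bound for all $\alpha>1$. Our lower bound is superlinear when $\alpha>3$ and $\gamma^2<3s/2$, so that claim cannot hold for $\alpha>3$ in the model used here. As $\gamma\to1$, our exponent for these orders tends to that of the algorithm in [HLZ+26].

Our algorithms use the separation of heavy and light elements from [BDKR02, GHS21], applied at many scales as in [WZL24, HLZ+26]. The purity subroutine combines the observable of [BOW19], the mean estimator of [Mon15], and the balance between setup and reflection costs familiar from quantum walks [Amb07, MNRS11].

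The lower bounds of [Wan26] come from copy lower bounds through the quadratic simulation of [TWZ25]. We instead use the adversary method [HLS07] directly, in a representation modelled on compressed oracles [Zha19]. Matching moments between unitarily invariant ensembles also underlies [FOW26, Wan26]. Our random matrices belong to the classical matrix beta family [Jam64]. The key estimate for them is Lemma 5.

## 2 Preliminaries and notation

Logarithms have base 2. Implicit constants may depend on $\alpha$ and $\gamma$, and $\widetilde O$ hides powers of $\log n$. The eigenvalues of $\rho$ are $p_1\ge\dots\ge p_n$. We write
$$P=\operatorname{Tr}\rho^2,\qquad \mathrm w(x)=\sum_{p_i\ge x}p_i .$$
For $\alpha>1$ we have $S_\alpha=-\frac1s\log\|\rho\|_\alpha$. Both $S_\alpha$ and the Schatten norm $\|\rho\|_\alpha$ are non-increasing in $\alpha$. Hence
$$\log(1/P)\text{ lies between }S_\alpha\text{ and }2sS_\alpha. \tag{2.1}$$

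### 2.1 Input model

A purified oracle for $\rho$ is a unitary $U$ such that $U|0\rangle$ purifies $\rho$ [GL20]. A query applies $U$ or $U^\dagger$, possibly controlled. The algorithm is told the dimension of the purifying register and must work for every such $U$. Its query bound may not depend on that dimension. Our hard instances use a purifying register larger than the system.

### 2.2 Algorithmic tools

**Amplitude estimation** [BHMT02]. One copy of a state and $O(T)$ reflections about it suffice to estimate the probability $a$ of a measurement outcome within $O(\sqrt a/T+1/T^2)$.

**Mean estimation** [Mon15]. If a measurement has variance at most $\sigma^2$, its mean can be estimated within $\epsilon$ from one sample and polylogarithmically many runs of amplitude estimation. These use $\widetilde O(1+\sigma/\epsilon)$ reflections in total.

**Singular value transformation** [GSLW19]. An even real polynomial of degree $D$, bounded by 1 on $[-1,1]$, can be applied to the singular values of a projected unitary encoding with $O(D)$ uses of the encoding. For any real $Q$ of degree $D$ with the same bound, there is an $O(D)$-query circuit accepting with probability $\frac14\operatorname{Tr}\rho\,Q(\rho)^2$.

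For $0<x\le1$ there is an even polynomial $\theta_x:[-1,1]\to[0,1]$ of degree $O(x^{-1}\log(1/\eta))$ that is at most $\eta$ on $[0,x/2]$ and at least $1-\eta$ on $[x,1]$ [GSLW19]. We take $\eta$ to be a sufficiently small inverse polynomial in $n$. Each subroutine is repeated $O(\log n)$ times, so we may assume that all calls succeed.

## 3 Estimating Rényi entropy with purified queries

### 3.1 Testing the weight and the purity

**Lemma 1.** There is a test $\mathrm{Weight}(x,u)$ that accepts if $\mathrm w(x)\ge u$, rejects if $\mathrm w(x/2)\le u/2$, and makes $\widetilde O(1/(x\sqrt u))$ queries.

*Proof.* If $u>1$, reject. Otherwise apply amplitude estimation with $T=O(1/\sqrt u)$ to $\frac14\operatorname{Tr}\rho\,\theta_x(\rho)^2$. The trace lies between $(1-\eta)^2\mathrm w(x)$ and $\mathrm w(x/2)+\eta^2$. ∎

**Lemma 2.** Given $\beta\ge\operatorname{Tr}\rho^3$, one can estimate $P$ within $\epsilon$ using $\widetilde O(\epsilon^{-2/3}+\sqrt\beta/\epsilon)$ queries. With no such bound given, there is a test $\mathrm{Purity}(\epsilon)$ that accepts if $P\ge\epsilon$, rejects if $P\le\epsilon/2$, and makes $\widetilde O(\epsilon^{-2/3})$ queries.

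*Proof.* Prepare $t\ge2$ copies of $\psi=U|0\rangle$, and consider the average of the $\binom t2$ swaps of their system registers. Its mean is $P$. Disjoint swaps are uncorrelated, and swaps sharing one register have covariance at most $\beta$. So the variance is at most $\sigma^2=\binom t2^{-1}+4\beta/t$.

The operator $t^{-1/2}\sum_i|i\rangle\otimes(I-|\psi\rangle\langle\psi|)_i$ has a two-query projected unitary encoding: move copy $i$ into the query register and test it. Its kernel is spanned by $\psi^{\otimes t}$, and its other singular values are at least $t^{-1/2}$. Applying $1-2\theta_{1/\sqrt t}$ therefore reflects about $\psi^{\otimes t}$, up to error $O(\sqrt\eta)$, with $\widetilde O(\sqrt t)$ queries. Mean estimation then costs
$$\widetilde O\Big(t+\frac{\sqrt t\,\sigma}\epsilon\Big)=\widetilde O\Big(t+\frac1{\epsilon\sqrt t}+\frac{\sqrt\beta}\epsilon\Big).$$
Take $t=\Theta(\epsilon^{-2/3})$.

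For the test, maintain a bound $P\le u$, starting from $u=1$. Estimate $P$ within $u/16$ using $\beta=u^{3/2}$, at cost $\widetilde O(u^{-2/3})$. If the estimate is at most $7u/16$, halve $u$, and reject once $u<\epsilon$. Otherwise we know $P$ within relative error $1/6$, which decides the test. ∎

### 3.2 The gap problem

Let $k$ exceed a large constant, and put $K=(k/2)^{\gamma^2}$. Call $\rho$ *low* if $S_\alpha\le\log k$ and *high* if $S_\alpha\ge\log K$. For $\gamma\ne\gamma_\alpha$ we show how to accept low states and reject high states with $\widetilde O(K^{e(\alpha,\gamma)})$ queries. For finite $\alpha$, a low state has $\operatorname{Tr}\rho^\alpha\ge k^{1-\alpha}$, and a high state has
$$\operatorname{Tr}\rho^\alpha\le K^{1-\alpha},\qquad \mathrm w(x)\le(Kx)^{1-\alpha}. \tag{3.1}$$

**Above the threshold.** Let $\gamma>\gamma_\alpha$ and use (2.1). If $\alpha\ge2$, low states have $P\ge k^{-2s}$ and high states have $P\le1/K\le k^{-2s}/2$. If $\alpha\le2$, low states have $P\ge1/k$ and high states have $P\le K^{-2s}\le1/(2k)$. One purity test gives the claimed cost.

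**Below the threshold, $\alpha>2$.** For $\alpha=\infty$, run $\mathrm{Weight}(1/k,1/k)$, at cost $\widetilde O(k^{3/2})$.

For finite $\alpha$, define $y$ by $y^{\alpha-2}=Kk^{1-\alpha}/4$. Since $K\le k^{2s}$, we have $y\le k^{-s}$. Consider the scales $x=k^{-s},k^{-s}/2,\dots$, ending at the first that is at most $y$. There are $\ell=O(\log k)$ of them. Run $\mathrm{Purity}(2/K)$, and at each scale run
$$\mathrm{Weight}\big(x,\ (2kx)^{1-\alpha}/(2\ell)\big).$$
Accept if any test accepts.

*Correctness.* By (2.1) and (3.1), every test rejects a high state. Suppose the purity test rejects a low state. Then eigenvalues below $y$ contribute at most $y^{\alpha-2}P\le k^{1-\alpha}/2$ to $\operatorname{Tr}\rho^\alpha$. If $p_1\ge k^{-s}$, the test at the top scale accepts. Otherwise some interval $[x,2x)$ contributes at least $k^{1-\alpha}/(2\ell)$, and the test at $x$ accepts.

*Complexity.* Scale $x$ costs $\widetilde O(k^{(\alpha-1)/2}x^{(\alpha-3)/2})$. This is $\widetilde O(k^{3s/2})$ for $\alpha\ge3$ and $\widetilde O(\sqrt{K/y})$ for $\alpha\le3$. Each is $\widetilde O(K^{e(\alpha,\gamma)})$ in its range. The purity test is cheaper, because here $e(\alpha,\gamma)>3/4$.

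**Below the threshold, $1<\alpha<2$.** Put $c_0=2^{-1/(\alpha-1)}$ and define $y$ by $y^{2-\alpha}K^{1-\alpha}=c_0/(4k)$. Then
$$1/k\le y\le k^{-1/2},\qquad (Ky)^{1-\alpha}=\Theta\big(1/(ky)\big),\qquad \sqrt{k/y}=\Theta(K^{e(\alpha,\gamma)}).$$
At each scale $x=y/4,y/2,y,\dots$ up to 1, run $\mathrm{Weight}(x,2(Kx/2)^{1-\alpha})$, and accept if any test accepts. These tests cost $\widetilde O(\sqrt{k/y})$ and reject high states. If all reject, then $\mathrm w(x)=O((Kx)^{1-\alpha})$ at every scale. In that case estimate
$$\Lambda=P-\operatorname{Tr}\rho^2\theta_y(\rho)$$
within $c_0/(4k)$, and accept if the estimate exceeds $5c_0/(8k)$.

*Correctness.* A high state has $\Lambda\le y^{2-\alpha}K^{1-\alpha}+\eta=c_0/(4k)+\eta$. For a low state that reaches this step, eigenvalues of size at least $y/2$ contribute $O(K^{1-\alpha}\log k)\le k^{1-\alpha}/2$ to $\operatorname{Tr}\rho^\alpha$. Hölder's inequality gives
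$$\sum_{p_i<y/2}p_i^2\ \ge\Big(\sum_{p_i<y/2}p_i^\alpha\Big)^{1/(\alpha-1)}\ge\frac{c_0}k .$$
Hence $\Lambda\ge(1-\eta)c_0/k$.

*Complexity.* We have $\operatorname{Tr}\rho^3\le y^2+\mathrm w(y)=O(1/(ky))$. So Lemma 2 estimates $P$ accurately enough with $\widetilde O(\sqrt{k/y})$ queries.

For the other term, set $\theta_x=0$ when $x>1$ and define $Q_x(p)=p\,(\theta_x(p)-\theta_{2x}(p))/(2x)$. This polynomial is bounded by 1 on $[-1,1]$. Summing over the scales $x\ge y$,
$$\operatorname{Tr}\rho^2\theta_y(\rho)=\sum_x2x\operatorname{Tr}\rho\,Q_x(\rho).$$
Up to error $O(\eta)$ we have $Q_x=Q_+^2-Q_-^2$, where $Q_\pm=\theta_{x/2}(1\pm Q_x)/2$. Moreover $\operatorname{Tr}\rho\,Q_\pm(\rho)^2\le\mathrm w(y/4)+\eta^2=O(1/(ky))$. We need these traces within $\Theta(1/(kx\log k))$. Amplitude estimation achieves this at cost
$$\widetilde O\Big(\frac1x\Big(\frac{kx}{\sqrt{ky}}+\sqrt{kx}\Big)\Big)=\widetilde O\big(\sqrt{k/y}\big).$$

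### 3.3 Proving Theorem 1

Suppose first that $\gamma\ne\gamma_\alpha$. Solve the gap problem for $k=2^h$ with $h=h_0+1,h_0+2,\dots$. Stop at the first $h$ for which $K>n$ or the test accepts. At that point $h-1\le S_\alpha<\gamma^2(h-1)$, so $\gamma(h-1)$ is a $\gamma$-estimate. The cost is $\widetilde O(n^{e(\alpha,\gamma)})$. If $S_\alpha\le\frac12\log n$ is known, we can stop when $K>\sqrt n$, which halves the exponent.

Now let $\gamma=\gamma_\alpha$ and $\nu=n^{-\min\{1,2s\}}$, so that $n^{e(\alpha,\gamma)}=\nu^{-2/3}$. By (2.1), any $\tilde P$ between $P$ and $\|\rho\|_\alpha^2$ yields the $\gamma$-estimate $\log(1/\tilde P)/\sqrt{2s}$.

This interval has length $\Omega(\nu)$. Take $h_0\ge1/s$, so that $p_1\le1/2$. For $\alpha>2$,
$$\|\rho\|_\alpha^2\le P^{2/\alpha}(p_1^2)^{1-2/\alpha}\le P-\Big(1-\frac2\alpha\Big)(P-p_1^2)\le P-\frac{1-2/\alpha}{4n}.$$
For $\alpha<2$, since $p_i^2\le P/2$ when $i\ge2$,
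$$\operatorname{Tr}\rho^\alpha-P^{\alpha/2}=\sum_ip_i^\alpha\big(1-(p_i^2/P)^{1-\alpha/2}\big)=\Omega(n^{1-\alpha}).$$
Superadditivity of $x\mapsto x^{2/\alpha}$ then gives $\|\rho\|_\alpha^2\ge P+\Omega(\nu)$.

Run $\mathrm{Purity}(2\sqrt\nu)$. If it rejects, then $\operatorname{Tr}\rho^3=O(\nu^{3/4})$. Estimate $P$ within $c\nu$ for a small constant $c$, at cost $\widetilde O(\nu^{-2/3}+\nu^{-5/8})$. Shifting the estimate by $c\nu$, down for $\alpha>2$ and up for $\alpha<2$, gives a suitable $\tilde P$.

If the test accepts, then $S_\alpha\le\frac12\log n$ by (2.1). Run the previous algorithm with a fixed $\gamma'<\gamma_\alpha$ so close to $\gamma_\alpha$ that $e(\alpha,\gamma')/2\le e(\alpha,\gamma_\alpha)$. ∎

## 4 Lower bounds

A $\gamma$-estimator distinguishes two families of states whose entropies differ by a factor greater than $\gamma^2$. We build such families by adding $M$ eigenvalues of size about $1/b$ to a flat spectrum.

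### 4.1 Spiked random states

Let $M\ge1$ and $1\le b\le n$ be integers. Let $G$ and $H$ be independent standard complex Gaussian matrices of sizes $n\times M$ and $M\times(b+M)$. The ensemble $\mathcal E(M,b)$ is the distribution of $\rho$, where
$$\tau=G(HH^\dagger)^{-1}G^\dagger,\quad z=1+\frac Mb,\quad Y=\frac{I+\tau}z,\quad r=\frac{\operatorname{Tr}Y}n,\quad \rho=\frac Y{nr}.$$
We associate with it
$$\kappa=\frac M{b(b+M)},\qquad f(c)=\frac1z\Big(1+\frac M{b-c}\Big)=1+\kappa c+\frac{\kappa c^2}{b-c}. \tag{4.1}$$
Note that $2/3\le f(c)\le2$ for $|c|\le b/2$.

Write $\mathcal H=\mathbb C^n$. For a set $A$ of $t$ tensor factors, Schur–Weyl duality splits $\mathcal H^{\otimes A}$ into isotypic subspaces $\mathcal H_{A,\lambda}$. These are indexed by Young diagrams $\lambda$ with $t$ boxes and at most $n$ rows. The box in row $i$ and column $j$ has *content* $c=j-i$. Define
$$\Phi(\lambda)=\Big(t^2+\sum_{\square\in\lambda}c(\square)^2\Big)^{1/2}.$$

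For a new factor $a$, let $J=\sum_{i\in A}(i\,a)$, a sum of swaps. The space $\mathcal H_{A,\lambda}\otimes\mathcal H_a$ is the orthogonal sum of its intersections with the spaces $\mathcal H_{A\cup\{a\},\mu}$, where $\mu$ is $\lambda$ with one box added. On each intersection, $J$ equals the content of the added box [OV96].

Let $\operatorname{tr}_a$ be the partial trace over $a$, divided by $n$. For any function $g$, the operator $\operatorname{tr}_ag(J)$ commutes with permutations and with collective unitaries. It is therefore a scalar on $\mathcal H_{A,\lambda}$. Finally, let $\phi=n^{-1/2}\sum_j|j\rangle_q|j\rangle_a$, where $q$ is one more factor.

The next three lemmas are proved in the appendices.

**Lemma 3.** If $\lambda_1\le b$, the restriction of $Y^{\otimes A}$ to $\mathcal H_{A,\lambda}$ has expectation $\omega_\lambda I$, where $\omega_\lambda=\prod_{\square\in\lambda}f(c(\square))$.

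**Lemma 4.** If $\lambda_1\le n$, then on $\mathcal H_{A,\lambda}$,
$$\operatorname{tr}_aJ=t/n,\qquad \operatorname{tr}_aJ^2\le2t,\qquad \operatorname{tr}_aJ^4\le6\Phi(\lambda)^2 .$$

**Lemma 5.** If $\lambda_1+2\le b/2$ and $t+1\le b^2/4$, then every $\zeta\in\mathcal H_{A,\lambda}\otimes\mathcal H_a\otimes\mathcal H_q$ satisfies
$$\mathbb E\,\Big\|\sqrt Y^{\otimes A}\,\langle\phi|\big(Y_a-f(J)\big)\zeta\Big\|^2\le\frac{16\kappa}b\,\omega_\lambda\,\langle\zeta,f(J)\zeta\rangle .$$

A query can prepare a copy of the input or undo one. Lemma 3 describes preparation exactly. Lemma 5 controls the error in the matching description of undoing.

### 4.2 An adversary bound

We turn an ensemble into a random oracle. Given $\rho$, draw $v_1,\dots,v_m$ independently. Each is the $j$th unit eigenvector of $\rho$ with probability $p_j$, multiplied by a uniformly random sign. In the query space $\mathcal Q=\mathcal H_q\otimes\mathbb C^{\{0,\dots,m\}}$, set
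$$\psi=\frac1{\sqrt m}\sum_{a=1}^m\bar v_a\otimes|a\rangle,\qquad U=I-(|0\rangle-\psi)(|0\rangle-\psi)^\dagger .$$
The initial state $|0\rangle$ has second register $0$, so it is orthogonal to $\psi$. Thus $U=U^\dagger$ is unitary and $U|0\rangle=\psi$.

The state purified by $\psi$ has as its spectrum the empirical distribution of $m$ draws from $(p_j)$. We take $m$ so large that its Rényi entropy is within $o(1)$ of that of $\rho$, with probability $1-o(1)$.

**Lemma 6.** Let $\mathcal E(M_j,b_j)$ have parameter $\kappa_j$, for $j=0,1$. Suppose that $m\ge N^3$ and
$$1\le N\le\min\Big\{\tfrac1{100}\sqrt{b_0/\kappa_0},\ \ \tfrac1{100}\sqrt{b_1/\kappa_1},\ \ |\kappa_0-\kappa_1|^{-2/3}\Big\}.$$
If a $T$-query algorithm accepts the two random oracles with probabilities $\pi_0$ and $\pi_1$, then $\sqrt{\pi_1}\le\sqrt{\pi_0}+O(T/N)$.

The error improves to $O(T\sqrt\delta/N)$ if $\psi$ is replaced by $\sqrt\delta\,\psi+\sqrt{1-\delta}\,\psi_*$, where $\psi_*$ is a fixed unit vector supported on new dimensions of both registers.

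*Proof.* In the first three steps we fix one ensemble and drop its subscript. Let $L^2$ be the space of square-integrable functions of $(Y,v_1,\dots,v_m)$. Let $C:L^2\to\mathcal Q\otimes L^2$ be multiplication by $\psi$. We suppress identity factors on $\mathcal Q$.

We model $C$ on the space $\mathcal F=\bigoplus_{A\subseteq[m]}\mathcal H^{\otimes A}$. Call $\lambda$ *small* if $\Phi(\lambda)\le N$, and let $\Pi$ project onto the summands with small diagrams. Removing a box preserves smallness.

A small diagram has $t\le N$, and its rows and columns have length at most $1+(3N^2)^{1/3}$. Since $b/\kappa\le2b^3$, we have $N^{2/3}\le b/17$. So Lemmas 3–5 apply to small diagrams, and any box added to one has $|c|\le b/2$.

For a real function $g$, a small $\lambda$ and $\xi\in\mathcal H_{A,\lambda}$, define
$$B[g]\,\xi=\frac1{\sqrt m}\sum_{a\in[m]\setminus A}|a\rangle\otimes g(\lambda,J)(\phi_{qa}\otimes\xi)\ \in\ \mathcal Q\otimes\mathcal F .$$
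Set $B[g]=0$ on the other summands. Terms with different $(a,A,\lambda)$ are orthogonal, so
$$\|B[g]\|^2\le\max_{\lambda\text{ small}}\operatorname{tr}_a\,g(\lambda,J)^2. \tag{4.2}$$

**Step 1: removing the vectors $v_a$.** Fix $Y$. For $\xi\in\mathcal H^{\otimes A}$ put
$$L\xi=\Big(\bigotimes_{a\in A}\langle v_a|\rho^{-1/2}\Big)\xi,\qquad \hat C\xi=\frac1{\sqrt m}\sum_{a\in[m]\setminus A}|a\rangle\otimes\sqrt{Y_a}\,\phi_{qa}\otimes\xi .$$
Since $\mathbb Ev_a=0$ and $\mathbb Ev_av_a^\dagger=\rho$, the map $L$ is an isometry from $\mathcal F$ into functions of the $v_a$. The map $C'=\hat C/\sqrt r$ is a contraction. We claim that, on summands with $|A|\le N$,
$$\|CL-LC'\|,\ \|C^\dagger L-LC'^\dagger\|\ \le\sqrt{2(N+1)/m}\ \le\ 2/N. \tag{4.3}$$

The terms of $CL\xi$ with $a\notin A$ sum to $LC'\xi$. The remaining terms have total squared norm $\sum_A|A|\,\|\xi_A\|^2/m$, which gives the first bound.

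For the second, let $\zeta\in\mathcal Q\otimes\mathcal F$ have components $\zeta_{a,A}$. Then
$$C^\dagger L\zeta=m^{-1/2}\sum_{a\in[m],\,A}\langle\bar v_a|L\zeta_{a,A}.$$
Replacing each term by its average over $v_a$ gives exactly $LC'^\dagger\zeta$. The remainder of term $(a,A)$ has norm at most $\|\zeta_{a,A}\|$. It depends only on the variables indexed by $A\cup\{a\}$, and has mean zero in each of them. Remainders with different index sets are therefore orthogonal. At most $2(N+1)$ terms share an index set, so Cauchy–Schwarz proves (4.3).

**Step 2: removing $Y$.** On small diagrams, and on those with one more box, define
$$W\xi=\omega_\lambda^{-1/2}\sqrt Y^{\otimes A}\xi .$$
By Lemma 3, $W$ is an isometry into $\mathcal F$-valued functions of $Y$. Adding a box of content $c$ multiplies $\omega_\lambda$ by $f(c)$, so
$$\hat CW\Pi=WB[\sqrt f]. \tag{4.4}$$

Now take $\zeta\in\mathcal Q\otimes\Pi\mathcal F$. Let $\tilde\zeta$ be the $\lambda$-component of $m^{-1/2}\sum_{a\in[m]\setminus A}\zeta_{a,A\cup\{a\}}$, where the new factors $a$ are identified with one another. The $(A,\lambda)$-component of $(\hat C^\dagger W-WB[\sqrt f]^\dagger)\zeta$ equals
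$$\omega_\lambda^{-1/2}\sqrt Y^{\otimes A}\langle\phi|\big(Y_a-f(J)\big)f(J)^{-1/2}\tilde\zeta .$$
By Lemma 5 its squared norm is at most $16\kappa\|\tilde\zeta\|^2/b$. By Cauchy–Schwarz, the sum of $\|\tilde\zeta\|^2$ over all $(A,\lambda)$ is at most $\|\zeta\|^2$. Hence
$$\big\|(\hat C^\dagger W-WB[\sqrt f]^\dagger)\Pi\big\|\le4\sqrt{\kappa/b}\le1/N. \tag{4.5}$$

**Step 3: the normalisation.** Apply Lemma 5 to $\phi\otimes\xi$, with $\xi\in\mathcal H_{A,\lambda}$ and $\lambda$ small. This gives $\|(r-\operatorname{tr}_af(J))W\xi\|=O(\|\xi\|/N)$. By (4.1) and Lemma 4,
$$|\operatorname{tr}_af(J)-1|\le\frac{\kappa t}n+\frac{4\kappa t}b=O(1/N).$$
Therefore $\|(1-\sqrt r)W\Pi\|\le\|(1-r)W\Pi\|=O(1/N)$.

Since $C'-\hat C=C'(1-\sqrt r)$, and likewise for the adjoints, we may replace $\hat C$ by $C'$ in (4.4) and (4.5) with error $O(1/N)$. Together with (4.3), this shows that the isometry $V=LW$ satisfies
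$$\big\|(CV-VB[\sqrt f])\Pi\big\|,\ \ \big\|(C^\dagger V-VB[\sqrt f]^\dagger)\Pi\big\|=O(1/N). \tag{4.6}$$

**Step 4: comparing the ensembles.** Let $\chi$ act on $\mathcal H_{A,\lambda}$ as the scalar $\chi(\lambda)=\max\{0,1-\Phi(\lambda)/N\}$. Our adversary operator is
$$\Gamma=V_1\chi V_0^\dagger .$$
It is a contraction, and it maps the constant function $1$ to the constant function $1$. By (4.6) and $\chi=\Pi\chi$,
$$\|C_1\Gamma-\Gamma C_0\|\le\big\|B[\sqrt{f_1}]\chi-\chi B[\sqrt{f_0}]\big\|+O(1/N).$$

The operator on the right is $B[g]$ with $g(\lambda,c)=\chi(\lambda)\sqrt{f_1(c)}-\chi(\mu)\sqrt{f_0(c)}$, where $\mu$ is $\lambda$ with the box of content $c$ added. We have $\Phi(\mu)^2-\Phi(\lambda)^2=c^2+2t+1$ and $\Phi(\mu)+\Phi(\lambda)\ge2t+1$. With (4.1) this gives
$$|g(\lambda,c)|\le|\kappa_0-\kappa_1|\,|c|+\frac{c^2}{N^2}+\frac{\sqrt2}N\Big(1+\frac{c^2}{\max\{1,\Phi(\lambda)\}}\Big).$$
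Since $|\kappa_0-\kappa_1|\le N^{-3/2}$ and $t\le\Phi(\lambda)\le N$, Lemma 4 and (4.2) give $\|B[g]\|=O(1/N)$. The same argument applies with the ensembles exchanged. Taking the adjoint of that version, we obtain both
$$\|C_1\Gamma-\Gamma C_0\|=O(1/N)\quad\text{and}\quad\|C_1^\dagger\Gamma-\Gamma C_0^\dagger\|=O(1/N). \tag{4.7}$$

**Step 5: the algorithm.** Defer all measurements, and regard the algorithm's state as a function of the random input. A query acts on it as $U_j=I-(\iota-C_j)(\iota-C_j)^\dagger$, where $\iota$ is multiplication by $|0\rangle$. By (4.7), $\|U_1\Gamma-\Gamma U_0\|=O(1/N)$, and the same holds for controlled queries.

All other gates commute with $\Gamma$, and the initial states satisfy $\Psi_1=\Gamma\Psi_0$. So the final states satisfy $\|\Psi_1-\Gamma\Psi_0\|=O(T/N)$. Applying the accepting projector, which also commutes with $\Gamma$, proves the first claim.

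For the second claim, multiplication by $\psi_*$ commutes with $\Gamma$. Both errors in (4.7) are therefore multiplied by $\sqrt\delta$. ∎

### 4.3 Proving Theorem 2

We first reparametrise the ensembles by $d\approx1/\kappa$. Let $1\le M\le d/2$ and $Md\le n^2/8$. Write $\mathcal E[M,d]$ for $\mathcal E(M,b)$, where $b$ is the least positive integer with $b(b+M)\ge Md$. For large $n$,
$$M\le b\le n/2,\qquad b=\Theta(\sqrt{Md}),\qquad (1-2/b)/d\le\kappa\le1/d .$$
So for two ensembles with the same $d$, Lemma 6 applies with
$$N=\Omega\big(d^{3/4}\min\{M_0,M_1\}^{1/4}\big). \tag{4.8}$$
For two ensembles with $d_0\le d_1$, it applies with $N=\Omega(d_0^{2/3})$.

With probability $1-o(1)$ as $p\to\infty$, a standard complex Gaussian $p\times p'$ matrix with $p'\le p/2$ has all singular values in $[\sqrt p/4,2\sqrt p]$. This is the Bai–Yin theorem [BS10] for $p'=\lfloor p/2\rfloor$, and deleting columns only narrows the range.

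Apply this to $G$ and $H^\dagger$. With probability $1-o(1)$ as $d\to\infty$, the matrix $\tau$ has $M$ nonzero eigenvalues, each $\Theta(n/b)$. Then $\operatorname{Tr}(I+\tau)=\Theta(n)$ and
$$\|\rho\|_\alpha=\Theta\big(n^{-s}+M^{1/\alpha-1/2}d^{-1/2}\big). \tag{4.9}$$

Let $k=\epsilon n^{1/\gamma^2}$ for a small constant $\epsilon$. Choose the pairs $[M,d]$ as follows, rounding $M$ down.

| Range | Low entropy | High entropy | Order of $N$ |
|---|---|---|---|
| $\gamma\ge\gamma_\alpha$, $\alpha\le2$ | $[k/2,\ k]$ | $[1,\ n^2/8]$ | $k^{2/3}$ |
| $\gamma\ge\gamma_\alpha$, $\alpha\ge2$ | $[1,\ k^{2s}]$ | $[1,\ n^2/8]$ | $k^{4s/3}$ |
| $\gamma<\gamma_\alpha$, $\alpha<2$ | $[k/2,\ k]$ | $[(k/n^{2s})^{\frac\alpha{2-\alpha}},\ k]$ | $k^{3/4}(k/n^{2s})^{\frac\alpha{4(2-\alpha)}}$ |
| $\gamma<\gamma_\alpha$, $2<\alpha\le3$ | $[(k^{2s}/n)^{\frac\alpha{\alpha-2}},\ n/2]$ | $[n/4,\ n/2]$ | $n^{3/4}(k^{2s}/n)^{\frac\alpha{4(\alpha-2)}}$ |
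| $\gamma<\gamma_\alpha$, $\alpha\ge3$ | $[1,\ k^{2s}]$ | $[n^2/(8k^{2s}),\ k^{2s}]$ | $k^{3s/2}$ |

For large $n$, the condition $\gamma<\gamma_\alpha$ gives $k\ge n^{2s}$ in the third row and $k^{2s}\ge n$ in the last two. Together with $k=o(n)$, this makes every pair admissible. The last three rows use (4.8). In each row the final entry is $\Theta(n^{e(\alpha,\gamma)})$.

By (4.9), the low ensemble has $\|\rho\|_\alpha=\Theta(k^{-s})$ and the high ensemble has $\|\rho\|_\alpha=\Theta(n^{-s})$. Their entropies are thus $\log k\pm O(1)$ and $\log n-O(1)$, with constants depending only on $\alpha$. For $\epsilon$ small enough in terms of $\alpha$, the ratio exceeds $\gamma^2$, and both ensembles satisfy the promise.

Thresholding a $\gamma$-estimator now gives $\pi_1\ge2/3-o(1)$ and $\pi_0\le1/3+o(1)$. Lemma 6 yields $T=\Omega(N)$. ∎

**Remark.** The last three rows use $\gamma<\gamma_\alpha$ only through $k\ge n^{1/\gamma_\alpha^2}$. This already holds for $\gamma=\gamma_\alpha-C/\log n$ with a large constant $C$. For $\alpha\neq2$, that factor therefore requires $\Omega(n^{\frac98e(\alpha,\gamma_\alpha)})$ queries.

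### 4.4 Proving Theorem 3

Let $D\ge4$ be a constant integer and $b=\lfloor n/D^2\rfloor$. The low ensemble is $\mathcal E(Db,b)$, which has $1/\kappa=d:=b(1+1/D)$. The high ensemble is $\mathcal E[\lfloor d/2\rfloor,d]$. Their parameters $\kappa$ differ by $O(n^{-2})$, so Lemma 6 applies with $N=\Omega(n)$.

Lemma 5 with $A=\emptyset$ and $\zeta=\phi$ shows that $r\to1$ in probability in both ensembles. Each state has $n-M$ eigenvalues equal to $1/(nzr)$, and the other $M$ contribute at most $M^{1-\alpha}$ to $\operatorname{Tr}\rho^\alpha$. So with probability $1-o(1)$,
$$n^{\alpha-1}\operatorname{Tr}\rho^\alpha\le D^{\alpha-1}+D^{-\alpha}\ \ \text{(low)},\qquad n^{\alpha-1}\operatorname{Tr}\rho^\alpha\ge\tfrac16\ \ \text{(high)}.$$

Fix an integer $u\ge2^{h+1}$ and put $\Lambda=6(2u^{1-\alpha})^{\gamma^2}$. Choose $D$ so that $\Lambda(D^{\alpha-1}+D^{-\alpha})\le1$. Define $\delta$ by $\delta^\alpha=\Lambda n^{\alpha-1}$, and consider the state $\rho'=\delta\rho\oplus(1-\delta)I_u/u$ in dimension $n+u$. Then
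$$\operatorname{Tr}\rho'^\alpha=(1-o(1))\,u^{1-\alpha}+\Lambda\,n^{\alpha-1}\operatorname{Tr}\rho^\alpha .$$
This is less than $2u^{1-\alpha}$ in the low case and more than $(2u^{1-\alpha})^{\gamma^2}$ in the high case. In both cases $S_\alpha(\rho')>h$.

A $\gamma$-estimator therefore distinguishes the two cases. The second part of Lemma 6, with $\psi_*$ a purification of $I_u/u$, gives $T=\Omega(n/\sqrt\delta)=\Omega(n^{1/2+1/(2\alpha)})$. ∎

## 5 Conclusions and outlook

We have determined, up to polylogarithmic factors, the purified query complexity of constant-factor estimation of every quantum Rényi entropy of order above one. Except at order two, its exponent is discontinuous in the approximation factor. Below order one, under a constant entropy promise, multiplicative slack saves at most polylogarithmic factors.

We have not treated classical distributions, where the eigenbasis is known and our hard instances do not apply. It also remains open whether the same lower bounds hold when the purifying register is restricted to dimension $n$.

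## Appendix A. Moment computations

**Proof of Lemma 3.** The law of $X=I+\tau$ is unitarily invariant. By Schur's lemma and positivity, it suffices to compute the expectation on a unit highest weight vector. On that vector the quadratic form of $X^{\otimes A}$ equals $\prod_i(\Delta_i/\Delta_{i-1})^{\lambda_i}$, where $\Delta_i$ is the $i$th leading principal minor of $X$.

Let $g_1^\dagger,g_2^\dagger,\dots$ be the rows of $G$, and put $\Xi_i=HH^\dagger+\sum_{j\le i}g_jg_j^\dagger$. Then $\Delta_i=\det\Xi_i/\det\Xi_0$, so
$$\Delta_{i-1}/\Delta_i=1-g_i^\dagger\,\Xi_i^{-1}g_i .$$
This is a diagonal entry of the projector onto the kernel of the Gaussian matrix $(H,g_1,\dots,g_i)$. The kernel is a uniformly random subspace of dimension $b+i$ in $\mathbb C^{b+M+i}$, independent of $\Xi_i$. So the ratio has law $\mathrm{Beta}(b+i,M)$.

Later ratios depend only on $\Xi_i$ and $g_{i+1},g_{i+2},\dots$, so all the ratios are independent. Finally,
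$$\mathbb E\,(\Delta_i/\Delta_{i-1})^{\lambda_i}=\prod_{j=1}^{\lambda_i}\frac{b+M+i-j}{b+i-j}=\prod_{j=1}^{\lambda_i}z\,f(j-i).$$
Multiplying over $i$ and dividing by $z^t$ proves the lemma. ∎

**Proof of Lemma 4.** For $i\in A$ let $J_i=\sum_{j\in A\setminus\{i\}}(i\,j)$. Its eigenvalues on $\mathcal H_{A,\lambda}$ are contents of boxes of $\lambda$, so $\|J_i\|\le n$. Multiplying transpositions gives
$$(i\,a)\,J=J_i\,(i\,a)+I. \tag{A.1}$$
By induction, $(i\,a)J^l=J_i^l\,(i\,a)+\sum_{j=0}^{l-1}J_i^jJ^{l-1-j}$. Sum over $i$ and apply $\operatorname{tr}_a$. In terms of the scalars $m_l=\operatorname{tr}_aJ^l$ and $d_l=\sum_iJ_i^l$, we get
$$m_1=\frac tn,\qquad m_2=\frac{d_1}n+t,\qquad m_4=\frac{d_3}n+t\,m_2+d_1m_1+d_2 .$$
Since $|d_1|\le nt$ and $|d_3|\le nd_2$, it follows that $m_2\le2t$ and $m_4\le2d_2+3t^2$.

Let $\Sigma_3$ be the sum of all 3-cycles on $A$. Ordering $A$ and adding its factors one at a time gives
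$$\sum_{\square\in\lambda}c(\square)^2=\sum_i\Big(\sum_{j<i}(j\,i)\Big)^2=\binom t2+\Sigma_3 .$$
Also $d_2=t(t-1)+3\Sigma_3$. Hence $d_2\le3\sum_\square c(\square)^2$, and $m_4\le6\Phi(\lambda)^2$. ∎

## Appendix B. Undoing a copy: proof of Lemma 5

**An exact formula.** Work on $\mathcal H_{A,\lambda}\otimes\mathcal H_a\otimes\mathcal H_q$. For a random operator $O$ on the last two factors, write $\langle O\rangle=\omega_\lambda^{-1}\mathbb E[Y^{\otimes A}\otimes O]$. Put
$$F=(a\,q),\qquad J'=FJF+F,\qquad R=(b-J)^{-1},\qquad R'=(b-J')^{-1}.$$
Here $J'=\sum_{i\in A\cup\{a\}}(i\,q)$ commutes with all permutations of $A\cup\{a\}$, and hence with $J$.

Lemma 3, applied to diagrams with one and two more boxes, gives
$$\langle I+\tau_a\rangle=I+MR,\qquad \langle(I+\tau_a)(I+\tau_q)\rangle=(I+MR)(I+MR').$$
Thus $\langle\tau_a\rangle=MR$, $\langle\tau_q\rangle=MFRF$, and
$$\langle\tau_a\tau_q\rangle=M(I+MR)R'-MFRF .$$
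Multiply on the left by $(b-J)F=F(b-J')+I$. The result is
$$(b-J)F\langle\tau_a\tau_q\rangle=M^2FR+M(I+MR)R'.$$
Since $F\tau_a\tau_q=\tau_aF\tau_a$ and $I+MR=zf(J)$, this reads
$$\langle\tau_aF\tau_a\rangle-M^2RFR=Mz\,f(J)RR'.$$
Let $\mathsf T$ denote transposition of the factor $q$, so that $F^{\mathsf T}=n\phi\phi^\dagger$. Transposing gives
$$\langle\tau_a\phi\phi^\dagger\tau_a\rangle-M^2R\,\phi\phi^\dagger R=\frac{Mz}n\,f(J)\,R\,(R')^{\mathsf T}. \tag{B.1}$$

We have $Y_a-f(J)=(\tau_a-MR)/z$. Expand the square in Lemma 5 and use $\langle\tau_a\rangle=MR$. Its left side becomes $\omega_\lambda z^{-2}$ times the quadratic form of (B.1) at $\zeta$.

The three operators on the right of (B.1) commute, and $\|R\|\le2/b$. Since $\kappa=M/(zb^2)$, it remains to prove that $\|(R')^{\mathsf T}\|\le8n/b^2$.

**The transposed resolvent.** It suffices to work on $\mathcal H_{A\cup\{a\},\mu}\otimes\mathcal H_q$, where $\mu$ is $\lambda$ with one box added. Let $i,j$ range over $A\cup\{a\}$. Put $J_i=\sum_{j\ne i}(i\,j)$ and $R_i=(b-J_i)^{-1}$. Then $J_i\le b/2$, and $Z=\sum_iR_i$ is a scalar with $0<Z\le2(t+1)/b\le b/2$.

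Identity (A.1), with $q$ as the new factor, gives $(i\,q)R'=R_i\,(i\,q)+R_iR'$. Sum over $i$, use $J'R'=bR'-I$, and transpose. With $E_i=(i\,q)^{\mathsf T}$, we obtain
$$(b-Z)(R')^{\mathsf T}=I+\sum_iR_iE_i . \tag{B.2}$$

The Hermitian operator $E=\sum_iE_i$ commutes with every $J_i$. From $E_i^2=nE_i$ and $E_jE_i=(i\,j)E_i$ for $j\ne i$, we get
$$EE_i=(n+J_i)E_i . \tag{B.3}$$
Hence $(b+n-E)R_iE_i=E_i$. Multiplying (B.2) by $b+n-E$ gives
$$(b+n-E)(b-Z)(R')^{\mathsf T}=(b+n)I .$$

Finally, let $\Pi_x$ be the spectral projector of $E$ for an eigenvalue $x\ne0$. Then $\Pi_xE_i\ne0$ for some $i$, and (B.3) gives $(n+J_i)\Pi_xE_i=x\,\Pi_xE_i$. So $x-n$ is an eigenvalue of $J_i$, and $E\le n+b/2$. Therefore
$$\|(R')^{\mathsf T}\|\le\frac{b+n}{(b/2)^2}\le\frac{8n}{b^2},$$
which completes the proof. ∎
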